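\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A semiclassical generalized strong subadditivity for nonlinear subsystems of bosonic quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

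\begin{abstract}
We extend the generalized strong subadditivity of De Palma and Trevisan from linear functions of the quadratures to the nonlinear subsystems generated by smooth subquadratic Hamiltonians.
The inequality holds for all the states concentrated in a compact region of phase space where the Brascamp--Lieb constant of the linearized classical flows is bounded, and the entropies may be conditioned on any quantum memory with finite entropy.
Its constant is the linearized one plus an error that vanishes with the spread of the state, uniformly in $\hbar$ and in the memory, and the linearized constant is optimal.
If the Hamiltonians are quadratic up to Schwartz functions and the linearized constant is bounded everywhere, the inequality holds for all states with finite energy.
For localized states, we deduce an uncertainty relation for three nonlinear observables, an approximate Entropy Power Inequality for nonlinear couplers, and a lower bound on anharmonic entanglement production.
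\end{abstract}

\section{Introduction and main result}

Fix real matrices $B_1,\ldots,B_K$, with $B_i$ of size $n_i\times n$ and rank $n_i\ge1$, and weights $p_i>0$ that obey the scaling condition
\begin{equation}\label{eq:scaling}
\sum_{i=1}^K p_i\,n_i=n\,,
\end{equation}
which is assumed throughout the paper.
The tuple $\bB=(B_1,\ldots,B_K)$ is called a Brascamp--Lieb datum.
The entropic Brascamp--Lieb inequality \cite{Lieb,CC} compares the differential entropy\footnote{As in \cite{DT}, densities on $\R^d$ refer to the measure $d^dx/(2\pi)^{d/2}$, so a Gaussian vector with covariance matrix $\alpha$ has entropy $\frac12\ln\det(e\alpha)$.} of a random vector $Z\in\R^n$ with the entropies of its linear images.
It reads $S(Z)\le\sum_ip_i\,S(B_iZ)+f(\bB,\bp)$, with the optimal constant
\begin{equation}\label{eq:f}
f(\bB,\bp)=\sup_{\alpha>0}F_{\bB}(\alpha)\,,\qquad
F_{\bB}(\alpha)=\frac12\ln\det\alpha-\sum_{i=1}^K\frac{p_i}{2}\ln\det\left(B_i\alpha B_i^T\right).
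\end{equation}
Bennett, Bez, Buschenhenke, Cowling and Flock \cite{BBBCF} showed that linearity is not needed locally: smooth submersions satisfy the same inequality near a point, with a constant arbitrarily close to that of their differentials.
Our purpose is to prove a quantum theorem of this kind.

Let $X$ be a bosonic system with $m$ modes and let $n=2m$.
Its quadratures $R=(R_1,\ldots,R_n)$ obey $[R_j,R_k]=i\Delta_{jk}$, where $\Delta=\Delta_n$ is the standard symplectic form.
We call a $d\times n$ matrix $B$ of rank $d$ \emph{admissible} in two cases, and attach to it a channel $\Phi_B$ with output $Y$:
\begin{description}
\item[Quantum case] $B\Delta B^T=\Delta_d$. Here $Y$ is the subsystem with quadratures $BR$, and $\Phi_B$ is the partial trace over the remaining modes.
\item[Classical case] $B\Delta B^T=0$. Here $\Phi_B$ measures the commuting observables $BR$, and $Y$ is the outcome.
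\end{description}
Let $M$ be a quantum memory with a separable Hilbert space.
We write $\cS(XM)$ for the states in which $X$ has finite energy and $M$ has finite entropy, and $S(\cdot|M)$ for the conditional entropy.
The main theorem of De Palma and Trevisan \cite[Theorem 1]{DT} is that, for admissible $B_1,\ldots,B_K$,
\begin{equation}\label{eq:DT}
F^Q_{\bB}(\rho):=S(X|M)(\rho)-\sum_{i=1}^Kp_i\,S(Y_i|M)(\Phi_{B_i}(\rho))\le f(\bB,\bp)\qquad\text{for all }\rho\in\cS(XM)\,,
\end{equation}
and that the constant is optimal.

The subsystems in \eqref{eq:DT} are those that quadratic Hamiltonians can produce.
We allow anharmonic Hamiltonians as well.
A smooth real function $h_t(x)$ on $[0,1]\times\R^n$ is \emph{subquadratic} if $\partial_t^j\partial_x^\gamma h$ is bounded for all $j\ge0$ and $|\gamma|\ge2$.
Examples are a kinetic energy plus a potential whose derivatives of order at least two are bounded, such as a cosine potential.
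We call $h$ \emph{asymptotically quadratic} if $h_t$ is a quadratic form plus a Schwartz function $v_t$, both depending smoothly on $t$.
For $\eps=\sqrt{\hbar}\in(0,1]$, the quantum Hamiltonian is the Weyl quantization
\[
H_t=\eps^{-2}\,h_t(\eps R)\,.
\]
We denote by $U$ its propagator from time $0$ to time $1$, and by $\kappa$ the corresponding flow of $\dot x=\Delta\nabla h_t(x)$.

\begin{defn}[Nonlinear quantum Brascamp--Lieb datum]
Such a datum consists of admissible matrices $B_1,\ldots,B_K$ and $K$ subquadratic Hamiltonians, with propagators $U_i$ and flows $\kappa_i$.
The system $Y_i$ is the output of $\Phi_{B_i}(U_i\cdot U_i^\dag)$, and
\[
F_\eps(\rho)=S(X|M)(\rho)-\sum_{i=1}^Kp_i\,S(Y_i|M)\left(\Phi_{B_i}(U_i\,\rho\,U_i^\dag)\right).
\]
The classical counterpart of $Y_i$ is the map $b_i=B_i\circ\kappa_i$.
The \emph{linearized datum} and the \emph{linearized constant} at $x\in\R^n$ are
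\[
\bB(x)=(db_1(x),\ldots,db_K(x))\,,\qquad f(x)=f(\bB(x),\bp)\,.
\]
\end{defn}
Each $db_i(x)$ is admissible, since $d\kappa_i(x)$ is symplectic.
To locate a state in phase space, we use the outcome $V\in\R^n$ of the heterodyne measurement $|z\rangle\langle z|\,d^nz/(2\pi)^m$ of $X$, where $|z\rangle$ is the coherent state with first moments $z$.

\begin{defn}[Concentration and spread]
For a nonempty closed set $\Omega\subseteq\R^n$ and a point $x\in\R^n$, let
\begin{gather*}
\cS_\eps(\Omega)=\left\{\rho\in\cS(XM):\E\dist(\eps V,\Omega)^2\le n\,\eps^2\right\},\qquad
f_Q(\eps,\Omega)=\sup_{\rho\in\cS_\eps(\Omega)}F_\eps(\rho)\,,\\
\delta_x(\rho)^2=\sum_{j=1}^n\Tr\left[\rho\,(\eps R_j-x_j)^2\right].
\end{gather*}
\end{defn}
The threshold $n\eps^2$ is chosen so that all the coherent states centered in $\Omega/\eps$ qualify.
Only the tails of $\eps V$ outside $\Omega$ are constrained, and $\cS_\eps(\R^n)=\cS(XM)$.

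\begin{thm}\label{thm:main}
Fix a nonlinear quantum Brascamp--Lieb datum and weights satisfying \eqref{eq:scaling}.
Assume either that
\begin{itemize}
\item[(A)] $\Omega\subset\R^n$ is compact, or that
\item[(B)] $\Omega=\R^n$ and all the Hamiltonians are asymptotically quadratic.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item If $\sup_{x\in\Omega}f(x)<\infty$, there are $C,\theta>0$, depending only on the datum, on $\bp$ and on $\Omega$, such that
\begin{equation}\label{eq:main}
S(X|M)\le\sum_{i=1}^Kp_i\,S(Y_i|M)+f(x)+C\min\{1,\delta_x(\rho)\}^\theta
\end{equation}
for every $\eps\in(0,1]$, every memory $M$, every $\rho\in\cS_\eps(\Omega)$ and every $x\in\Omega$.
\item For every $M$, including the trivial one, $\liminf_{\eps\to0}f_Q(\eps,\Omega)\ge f(x)$ at each interior point $x$ of $\Omega$.
\end{enumerate}
\end{thm}

The equality between the quantum and the classical constants therefore persists locally, and the classical constant also decides finiteness:

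\begin{cor}\label{cor:main}
For any nonlinear datum and any $x\in\R^n$, the closed balls $\Omega_\delta$ with center $x$ and radius $\delta$ satisfy
\[
\lim_{\delta\to0}\,\liminf_{\eps\to0}f_Q(\eps,\Omega_\delta)=\lim_{\delta\to0}\,\limsup_{\eps\to0}f_Q(\eps,\Omega_\delta)=f(x)\in(-\infty,\infty]\,.
\]
If (A) or (B) holds and $\Omega$ is the closure of its interior, then $\sup_{\eps\in(0,1]}f_Q(\eps,\Omega)$ is finite if and only if $\sup_{x\in\Omega}f(x)$ is finite.
\end{cor}

The theorem of \cite{DT} is the case of vanishing Hamiltonians: there $F_\eps=F^Q_{\bB}$, and $\delta_0(\rho)\to0$ as $\eps\to0$ for each fixed state.
We use \eqref{eq:DT} as an ingredient and do not reprove it.
Theorem \ref{thm:main} reaches well beyond the regime in which $U_i$ can be replaced by a Gaussian unitary operator.
On a state with spread $\delta$, the cubic part of $H_t$ has size $\delta^3/\eps^2$, so that replacement is justified only for $\delta\ll\eps^{2/3}$.
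The error in \eqref{eq:main} is small as soon as $\delta\ll1$, although the single entropies can be of order $\ln(\delta/\eps)$ and diverge as $\eps\to0$.
We do not determine the best exponent $\theta$, nor the dependence of $C$ on the Hamiltonians.

The linear inequality was first obtained for geometric data without memory by Berta, Sutter and Walter \cite{BSW}.
More recent preprints address the entropy photon-number inequality \cite{OAI} and other Gaussian optimization problems \cite{BM,GA}; their bosonic inequalities involve Gaussian operations only.
Uncertainty relations with memory for two general measurements are known in terms of overlaps \cite{FL,Furrer}.
On the classical side, the nonlinear theorem of \cite{BBBCF} was developed further in \cite{Duncan}.
We know of no earlier quantum inequality for general nonlinear data.

The proof is an induction on scales driven by nearly optimal Gaussians, a scheme that we take from \cite{BBBCF} and that originates in Ball's inequality \cite{Ball}; see \cite{LCCV} for related entropic arguments.
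The quantum obstacle is that localizing a state disturbs it.
Estimating this disturbance with continuity bounds would cost a factor $\ln(1/\eps)$ and ruin the uniformity.
We avoid the loss with a bound, free of any dimension, on the change of $S(Y_i|M)$ under a displacement of the input.

Section \ref{sec:classical} gathers what we need about the constant \eqref{eq:f}, and Section \ref{sec:prel} about semiclassical propagators.
Section \ref{sec:disp} contains the bound on displacements.
Section \ref{sec:scale} shows how to pass from one scale to the next, and Section \ref{sec:proof} completes the proof.
Section \ref{sec:appl} gives nonlinear versions, for localized states, of three applications considered in \cite{DT}:
\begin{itemize}
\item an entropic uncertainty relation with quantum memory;
\item a conditional Entropy Power Inequality;
\item a lower bound on the entanglement generated in a fixed time.
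\end{itemize}

\section{The classical Brascamp--Lieb constant}\label{sec:classical}

The supremum in \eqref{eq:f} need not be attained, so we need nearly optimal covariance matrices with a controlled condition number.
They come from the following result.
Its requirement $p_i\le1$ is automatic when the constant is finite \cite{BCCT}.

\begin{thm}[{\cite[Corollary 1.4]{BBBCF}}]\label{thm:eff}
If $f(\bB^0,\bp)<\infty$, there are $N_0\in\mathbb{N}$ and $\eta_0>0$ with the following property.
For every $\bB$ close enough to $\bB^0$ and every $\eta\in(0,\eta_0)$, there are positive definite matrices $A_i$ with $\|A_i\|,\|A_i^{-1}\|\le\eta^{-N_0}$ and
\begin{equation}\label{eq:eff}
\sum_i\frac{p_i}{2}\ln\det A_i-\frac12\ln\det\sum_ip_i\,B_i^TA_iB_i\ge f(\bB,\bp)+\ln(1-\eta)\,.
\end{equation}
\end{thm}
We also use that $f(\cdot,\bp)$ is bounded near any datum where it is finite \cite{BBFL}, and that it is lower semicontinuous, as is clear from \eqref{eq:f}.

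\begin{lem}\label{lem:near}
Let $\mathcal{C}$ be a compact set of Brascamp--Lieb data on which $f(\cdot,\bp)$ is bounded.
There are $N\ge1$ and $C$ such that every $\bB\in\mathcal{C}$ and $\eta\in(0,1]$ admit a matrix $\alpha$ with
\begin{equation}\label{eq:near}
\eta^{2N}I\le\alpha\le I\,,\qquad F_{\bB}(\alpha)\ge f(\bB,\bp)-C\eta\,.
\end{equation}
Moreover, $f(\cdot,\bp)$ is H\"older continuous on $\mathcal{C}$ with exponent $1/(2N+1)$.
\end{lem}
\begin{proof}
By compactness, $N_0$ and $\eta_0$ can be chosen uniformly on $\mathcal{C}$.
Set $\alpha=(\sum_ip_iB_i^TA_iB_i)^{-1}$.
Summing the inequalities $\ln\det(A_iB_i\alpha B_i^T)\le\operatorname{tr}(A_iB_i\alpha B_i^T)-n_i$ with weights $p_i$ gives zero on the right.
Hence $F_{\bB}(\alpha)$ is at least the left-hand side of \eqref{eq:eff}.
Finiteness of $f$ forces $\bigcap_i\ker B_i=\{0\}$, so $\sum_ip_iB_i^TB_i$ is uniformly positive on $\mathcal{C}$, and $\alpha$ has condition number at most $C\eta^{-2N_0}$.
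Since $F_{\bB}$ is scale invariant, this proves \eqref{eq:near} for small $\eta$ with $N=N_0+1$.
For the remaining $\eta$, take $\alpha=I$.

If $\alpha$ satisfies \eqref{eq:near}, then $|F_{\bB}(\alpha)-F_{\bB'}(\alpha)|\le C\eta^{-2N}\|\bB-\bB'\|$ for $\bB'\in\mathcal{C}$.
The choice $\eta^{2N+1}=\min\{1,\|\bB-\bB'\|\}$ gives the H\"older continuity, which was also observed in \cite{BBBCF}.
\end{proof}

Next, \eqref{eq:DT} implies the classical inequality with quantum side information.

\begin{lem}\label{lem:cq}
Let $Z\in\R^n$ have finite second moments and finite Fisher information, and let it be correlated with a quantum system $E$ of finite entropy.
For every Brascamp--Lieb datum,
\[
S(Z|E)-\sum_ip_i\,S(B_iZ|E)\le f(\bB,\bp)\,.
\]
\end{lem}
\begin{proof}
Prepare an $n$-mode system $\tilde X$ in the Gaussian state $\omega$ whose positions $Q$ and momenta $P$ are uncorrelated, with covariance matrices $sI$ and $tI$, and shift $Q$ by $Z$.
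Measuring $Q$ returns $Z_s$, the sum of $Z$ and an independent Gaussian vector with covariance $sI$.
Consider the datum that measures $B_iQ$ with weight $p_i$ and $P$ with weight $1$.
Its constant is at most $f(\bB,\bp)$, because $\det\alpha\le\det\alpha_{QQ}\det\alpha_{PP}$.
By data processing and \eqref{eq:DT},
\begin{align*}
S(\omega)+S(Z_s|E)-\tfrac n2\ln(es)&\le S(\omega)+I(Z;\tilde X|E)=S(\tilde X|E)\\
&\le\sum_ip_i\,S(B_iZ_s|E)+\tfrac n2\ln(et)+f(\bB,\bp)\,.
\end{align*}
As $t\to\infty$ we have $S(\omega)-\frac n2\ln(e^2st)\to0$, which proves the claim for $Z_s$.
Now let $s\to0$, using the continuity of the conditional entropy along the heat semigroup \cite[Section IV]{DT}.
\end{proof}

\section{Preliminaries}\label{sec:prel}

From here until the last subsection of Section \ref{sec:proof}, all Hamiltonians are asymptotically quadratic.
Constants $C$ never depend on $\eps$, on the state, on $M$, or on the base point $x$.

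We purify $\rho_{XM}$ by a unit vector $\psi$ of $XMM'$ and use the same notation for functions of $\rho$ and of $\psi$.
With $\mathsf{H}_x=\sum_j(R_j-x_j/\eps)^2$, let
\[
L_x(\psi)=\|\mathsf{H}_x^{1/2}\psi\|=\delta_x(\psi)/\eps\,,\qquad\Lambda_x(\psi)=\|\mathsf{H}_x^{3/2}\psi\|^{1/3}\,.
\]
Then $1\le L_x\le\Lambda_x$ and $\E|V-x/\eps|^2=L_x^2+m$.
The quantity $\Lambda_x^3$ is comparable to the sum of the norms on $\psi$ of the monomials of degree at most three in $R-x/\eps$.
In particular,
\begin{equation}\label{eq:center}
\Lambda_{x'}\le C\left(\Lambda_x+|x-x'|/\eps\right).
\end{equation}
The displacement operator $D_k=e^{i(\Delta k)\cdot R}$ satisfies $D_k^\dag RD_k=R+k$, so $L_x(D_k\psi)\le L_x(\psi)+|k|$.
It displaces the output of $\Phi_B$ by $Bk$.
The heat semigroup is $\cN_\beta(\rho)=\E\,D_Z\rho D_Z^\dag$, with $Z$ centered Gaussian of covariance $\beta$.

We normalize Fourier transforms so that $a(x)=\int\hat a(\xi)e^{i\xi\cdot x}d\xi$, whence $a(\eps R)=\int\hat a(\xi)e^{i\eps\xi\cdot R}d\xi$.
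Let $J_x=d\kappa(x)$, and let $J_\infty$ be the flow of the quadratic part of $h$.
The map $\kappa-J_\infty$ is a Schwartz function.
Hence $J_x$, $J_x^{-1}$ and $d^2\kappa(x)$ are bounded, and $J_x\to J_\infty$ as $|x|\to\infty$.
It is convenient to allow the base point $x=\infty$, with the conventions
\[
L_\infty=1/\eps\,,\qquad\bB(\infty)=\lim_{|x|\to\infty}\bB(x)\,,\qquad f(\infty)=f(\bB(\infty),\bp)\,.
\]

The next lemma is a form of Egorov's theorem \cite{Zworski}, proved in Appendix \ref{app:egorov}.

\begin{lem}\label{lem:egorov}
Let $a_0$ be the Schwartz function $\kappa^{-1}-J_\infty^{-1}$.
The operators $U$ and $U^\dag$ preserve the vectors with finite energy, and on such vectors
\[
URU^\dag=J_\infty^{-1}R+\eps^{-1}a_\eps(\eps R)\,,\qquad\int(1+|\xi|^2)\,|\hat a_\eps-\hat a_0|\,d\xi\le C\eps^4\,.
\]
\end{lem}
The lemma applies to $U^\dag$ too, which is the propagator of $-h_{1-t}$.
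We now compare $U$ with its linearization; part (c) below is Hepp's argument \cite{Hepp}.

\begin{lem}\label{lem:lin}
Let $\psi$ be a unit vector with finite energy, let $x,k\in\R^n$, and put $y=\kappa(x)$.
\begin{itemize}
\item[(a)] $L_y(U\psi)\le CL_x(\psi)$.
\item[(b)] $\min_{\varphi\in\R}\|UD_k\psi-e^{i\varphi}D_{J_xk}U\psi\|^2\le C\eps|k|\,(L_x(\psi)+|k|)^2$. This also holds for $x=\infty$.
\item[(c)] There is a Gaussian unitary operator $U_x$ with $U_x^\dag(R-y/\eps)U_x=J_x(R-x/\eps)$ and $\|U\psi-U_x\psi\|\le C\eps\Lambda_x(\psi)^3$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $a'=\kappa-J_\infty$.
By Lemma \ref{lem:egorov}, up to an operator of norm $C\eps^3$,
\[
U^\dag RU-\frac y\eps=J_\infty\left(R-\frac x\eps\right)+\frac1\eps\int\hat a'(\xi)\,e^{i\xi\cdot x}\left(e^{i\xi\cdot(\eps R-x)}-1\right)d\xi\,.
\]
Apply this to $\psi$ and use $|e^{iu}-1|\le|u|$.

(b) Expanding the exponentials in Lemma \ref{lem:egorov} to first order around $y$ gives
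\[
URU^\dag=\frac x\eps+J_x^{-1}\left(R-\frac y\eps\right)+O\,,\qquad|\langle\phi'|O_j\phi\rangle|\le C\eps\,L_y(\phi')\,L_y(\phi)
\]
for unit vectors $\phi,\phi'$.
Here we used $|\langle\phi'|(e^{iu}-1-iu)\phi\rangle|\le\frac12\|u\phi'\|\|u\phi\|$, which holds for self-adjoint $u$ by the spectral theorem.
Let
\[
\phi_t=UD_{tk}\psi\,,\qquad\phi_t'=\exp\left[it\,(\Delta k)\cdot\left(x/\eps+J_x^{-1}(R-y/\eps)\right)\right]U\psi\,,\qquad0\le t\le1\,.
\]
Since $J_x$ is symplectic, $\phi'_t$ equals $D_{tJ_xk}U\psi$ up to a phase.
By (a), both vectors have $L_y\le C(L_x(\psi)+|k|)$.
The claim follows by integrating $\frac{d}{dt}\langle\phi_t'|\phi_t\rangle=i\langle\phi_t'|(\Delta k)\cdot O\,\phi_t\rangle$.
For $x=\infty$, argue in the same way with $URU^\dag=J_\infty^{-1}R+O$ and $\|O_j\|\le C/\eps$.

(c) Let $x_t$ be the trajectory from $x$.
Replace $h_t$ by its Taylor polynomial of degree two at $x_t$, and call $H_{x,t}$ and $U_{x,t}$ the resulting Hamiltonian and propagator.
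The Heisenberg equation gives $U_{x,t}^\dag(R-x_t/\eps)U_{x,t}=\frac{\partial x_t}{\partial x}(R-x/\eps)$.
Moreover,
\[
H_t-H_{x,t}=\eps^{-2}\int\hat v_t(\xi)\,e^{i\xi\cdot x_t}\,e_3\big(\xi\cdot(\eps R-x_t)\big)\,d\xi\,,\qquad e_3(u)=e^{iu}-1-iu+\frac{u^2}{2}\,.
\]
Since $|e_3(u)|\le|u|^3/6$, we get $\|(H_t-H_{x,t})U_{x,t}\psi\|\le C\eps\Lambda_x(\psi)^3$.
Duhamel's formula concludes, with $U_x=U_{x,1}$.
\end{proof}

At microscopic scales the problem is thus linear:

\begin{prop}\label{prop:micro}
For all $x\in\R^n$ and $\rho\in\cS(XM)$, we have $|F_\eps(\rho)-F^Q_{\bB(x)}(\rho)|\le C\eps^{1/2}\Lambda_x(\rho)^{7/4}$.
\end{prop}
\begin{proof}
The channels $\Phi_B(U_x\cdot U_x^\dag)$ and $\Phi_{BJ_x}$ differ by a displacement of the output.
Both $U\psi$ and $U_x\psi$ have $L_{\kappa(x)}\le C\Lambda_x$.
By Lemma \ref{lem:lin}(c) and Lemma \ref{lem:cont} of Appendix \ref{app:entropy}, each conditional entropy therefore changes by at most $C(\eps\Lambda_x^3)^{1/2}\ln(1+C\Lambda_x)$.
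\end{proof}

\section{Entropy change under displacements}\label{sec:disp}

The entropy of a linear subsystem is invariant under displacements.
Here we bound the failure of this invariance for a nonlinear subsystem.
The starting point is a computation in Schmidt bases, of the type used for entangling rates in \cite{CLV,Bravyi}.
What matters for us is that the bound is quadratic in the distance between the two vectors.

\begin{lem}\label{lem:pair}
Let $l:[0,\infty)\to\R$ be bounded and Lipschitz with $0\le l'(s)\le1/s$, and let $\chi(\lambda)=\int_0^\lambda s\,l'(s)\,ds$.
Any two vectors $\psi,\phi\in\mathcal{H}_A\otimes\mathcal{H}_{A'}$, not necessarily normalized, with marginals $\psi_A,\phi_A$, satisfy
\[
\big|\langle\psi|\,l(\phi_A)-l(\psi_A)\,|\phi\rangle-\Tr\chi(\phi_A)+\Tr\chi(\psi_A)\big|\le3\,\|\psi-\phi\|^2\,.
\]
\end{lem}
\begin{proof}
After enlarging the spaces, we can write $\psi=\sum_j\sqrt{\lambda_j}\,e_j\otimes f_j$ and $\phi=\sum_k\sqrt{\mu_k}\,e'_k\otimes f'_k$ with four complete orthonormal bases.
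For a pair $(j,k)$, drop the indices and set
\begin{gather*}
a=\langle e_j|e'_k\rangle\,,\qquad b=\langle f'_k|f_j\rangle\,,\qquad c_\pm=a\pm b\,,\qquad s_\pm=|\sqrt\mu\pm\sqrt\lambda|\,,\\
u=\sqrt{\lambda\mu}\,(l(\mu)-l(\lambda))\,,\qquad v=\chi(\mu)-\chi(\lambda)\,.
\end{gather*}
The matrices $|a|^2$ and $|b|^2$ are doubly stochastic.
Hence the quantity to be bounded is the absolutely convergent sum over $(j,k)$ of
\[
u\,a\bar b-v\,\frac{|a|^2+|b|^2}{2}=\frac14\left[(u-v)|c_+|^2-(u+v)|c_-|^2+2iu\operatorname{Im}(c_-\bar c_+)\right].
\]
The geometric mean does not exceed the logarithmic mean, so $|u|,|v|\le|\mu-\lambda|=s_+s_-\le s_+^2$.
Furthermore,
\[
|u-v|=\left|\int_\lambda^\mu(\sqrt{\lambda\mu}-s)\,l'(s)\,ds\right|\le\left|\int_\lambda^\mu\frac{|\sqrt{\lambda\mu}-s|}{s}\,ds\right|=s_-^2\,.
\]
Each term is therefore bounded in modulus by
\[
\frac34\left(s_-^2|c_+|^2+s_+^2|c_-|^2\right)=\frac32\left(|\sqrt\lambda\,b-\sqrt\mu\,a|^2+|\sqrt\lambda\,a-\sqrt\mu\,b|^2\right).
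\]
The last two squares are the squared moduli of the coefficients of $\psi-\phi$ in the bases $e_j\otimes f_k'$ and $e_k'\otimes f_j$.
Each of them sums to $\|\psi-\phi\|^2$.
\end{proof}

\begin{prop}\label{prop:disp}
Let $Y$ be the output of $\Psi=\Phi_B(U\cdot U^\dag)$, with $B$ admissible.
For every $\rho\in\cS(XM)$, $k\in\R^n$ and $x\in\R^n\cup\{\infty\}$,
\[
\left|S(Y|M)\big(\Psi(D_k\rho D_k^\dag)\big)-S(Y|M)(\Psi(\rho))\right|\le C\eps|k|\,(L_x(\rho)+|k|)^2\,.
\]
\end{prop}
\begin{proof}
Identify the Hilbert space of $XMM'$ with $L^2(\mathcal{Y};\mathcal{H}_A\otimes\mathcal{H}_{A'})$ as follows.
In the quantum case, $\mathcal{Y}$ is a point and $A$ consists of $M$ and the modes $BR$.
In the classical case, $\mathcal{Y}=\R^d$ is the joint spectrum of $BR$ and $A=M$.
In both cases $A'$ consists of $M'$ and the remaining modes.
For a unit vector $\phi$ with marginal in $\cS(XM)$, the output of $\Phi_B$ satisfies
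\[
S(Y|M)+S(M)=-\int_{\mathcal{Y}}\Tr\left[\phi(y)_A\ln\phi(y)_A\right].
\]
Trace and integral converge absolutely, since $S(Y)$ and $S(M)$ are finite \cite[Appendix B]{DT}.

Let $l$ be the logarithm truncated to take values in $[-\tau,\tau]$, let $\zeta(\lambda)=\int_0^\lambda l$, and put $\mathcal{E}_\tau(\phi)=\int_{\mathcal{Y}}\Tr\zeta(\phi(y)_A)$.
Since $|\zeta(\lambda)|\le\lambda(1+|\ln\lambda|)$, dominated convergence gives $\mathcal{E}_\tau\to-S(Y|M)-S(M)-1$ as $\tau\to\infty$.
It thus suffices to bound, uniformly in $\tau$, the variation of $\mathcal{E}_\tau$ along $\phi_t=UD_{tk}\psi$, $0\le t\le1$.
This curve is continuously differentiable, with $\dot\phi_t=i\,\Xi\,\phi_t$ and $\Xi=(\Delta k)\cdot URU^\dag$.

Let $\cG_\phi$ be the bounded operator that acts on the fiber $y$ as $l(\phi(y)_A)$.
As $\zeta$ is convex, Klein's inequality gives
\[
\mathcal{E}_\tau(\phi')-\mathcal{E}_\tau(\phi)\ge\langle\phi'|\cG_\phi|\phi'\rangle-\langle\phi|\cG_\phi|\phi\rangle\,.
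\]
Exchanging $\phi$ and $\phi'$ shows that $t\mapsto\mathcal{E}_\tau(\phi_t)$ is Lipschitz.
Approaching a point of differentiability from both sides shows that the derivative there is $-i\,c(\Xi)$, where $\phi=\phi_t$ and
\[
c(O)=\langle O^\dag\phi|\cG_\phi\phi\rangle-\langle\cG_\phi\phi|O\phi\rangle\,.
\]

Let $w$ be $e^{i\xi\cdot R}$ times any phase.
It translates $\mathcal{Y}$ and acts on each fiber by a product of unitary operators of $A$ and $A'$.
Therefore $w\,\cG_\phi\,w^\dag=\cG_{w\phi}$, and the finite integral $\int_{\mathcal{Y}}\Tr\chi(\phi(y)_A)$ is the same for $\phi$ and $w\phi$.
Integrating Lemma \ref{lem:pair} over $\mathcal{Y}$, we find
\[
|c(w)|=|\langle\phi|\,\cG_{w\phi}-\cG_\phi\,|w\phi\rangle|\le3\,\|(w-1)\phi\|^2\,.
\]
A suitable choice of the phase gives, for any $x'\in\R^n$,
\begin{equation}\label{eq:cw}
|c(e^{i\xi\cdot R})|\le3\min\left\{4,\,|\xi|^2L_{x'}(\phi)^2\right\}.
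\end{equation}
Differentiating at $\xi=0$ shows that $c$ vanishes on linear functions of $R$.
Lemma \ref{lem:egorov} and \eqref{eq:cw} then yield
\[
|c(\Xi)|\le\frac{|k|}{\eps}\int|\hat a_\eps(\xi)|\,|c(e^{i\eps\xi\cdot R})|\,d\xi\le C|k|\min\left\{1/\eps,\ \eps L_{x'}(\phi_t)^2\right\}.
\]
The first entry of the minimum settles the case $x=\infty$.
For finite $x$, take $x'=\kappa(x)$ and use Lemma \ref{lem:lin}(a).
\end{proof}

\section{Change of scale}\label{sec:scale}

We now show that a suitable weak measurement localizes the state while decreasing $F_\eps$ very little.
We treat first the noise that the measurement adds, and then the conditioning on its outcome.

Let $\Omega$ be a nonempty closed set with $\sup_\Omega f<\infty$.
The closure $\mathcal{C}$ of $\{\bB(x):x\in\Omega\}$ is a compact set of data, because the matrices $d\kappa_i(x)$ and their inverses are bounded.
By lower semicontinuity, Lemma \ref{lem:near} applies to $\mathcal{C}$.
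Throughout this section we fix $\rho\in\cS(XM)$ and a point $x\in\Omega$, where $x=\infty$ is allowed if $\Omega=\R^n$.
We write
\[
\bB(x)=(B'_1,\ldots,B'_K)\,,\qquad L=L_x(\rho)\,.
\]
We also fix $\eta,s\in(0,1]$ and a matrix $\alpha$ that satisfies \eqref{eq:near} for $\bB(x)$.

\begin{prop}[Noise]\label{prop:noise}
$F_\eps(\rho)\le F_\eps(\cN_{s^2\alpha}(\rho))+C\left(\eta+\eps sL^2+\sqrt{\eps s}\,L\right)$.
\end{prop}
\begin{proof}
Let $Z$ be centered Gaussian with covariance $s^2\alpha$, and let $XM$ have state $D_Z\rho D_Z^\dag$ given $Z$.
Since $Z$ is independent of $M$, the noise increases $S(X|M)$ by exactly $I(Z;XM)$.
By Proposition \ref{prop:disp}, it increases $S(Y_i|M)$ by at most $I(Z;Y_iM)+C\eps sL^2$.
The chain rule and data processing give
\begin{equation}\label{eq:split}
I(Z;Y_iM)\le I(B_i'Z;XM)+I(Z;Y_iM|B_i'Z)\,.
\end{equation}

To bound the last term, write $Z=s\,\alpha^{1/2}Og$ with $g$ standard Gaussian.
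Choose the orthogonal matrix $O$ so that the last $n-n_i$ columns of $\alpha^{1/2}O$ span $\ker B_i'$.
Conditioning on $B'_iZ$ is then the same as conditioning on $g_1,\ldots,g_{n_i}$.
Let $\sigma(g)$ be the state of $Y_iM$ given $g$.
If $g$ and $g'$ share their first $n_i$ coordinates, the two displacements differ by a vector $k\in\ker B_i'$ with $|k|\le s|g-g'|$.
The operator $D_{J_xk}$, with $J_x$ associated to $\kappa_i$, does not change the output of $\Phi_{B_i}$.
So Lemma \ref{lem:lin}(b), applied to $D_Z\psi$, gives
\[
\|\sigma(g)-\sigma(g')\|_1\le C\sqrt{\eps s}\,L\,|g-g'|^{1/2}\,(1+|g|+|g'|)\,.
\]
By Lemma \ref{lem:leak} of Appendix \ref{app:entropy}, the last term of \eqref{eq:split} is at most $C\sqrt{\eps s}\,L$.

Finally, Lemma \ref{lem:cq} with $E=XM$ and \eqref{eq:near} give
\[
I(Z;XM)-\sum_ip_i\,I(B_i'Z;XM)=F_{\bB(x)}(\alpha)-\Big[S(Z|XM)-\sum_ip_i\,S(B_i'Z|XM)\Big]\ge-C\eta\,.\qedhere
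\]
\end{proof}

The channel $\cN_{s^2\alpha}$ is the back-action of a measurement of Arthurs--Kelly type \cite{AK}.
Take a pointer with $n$ modes, positions $Q$ and momenta $P$.
Prepare it in the centered pure Gaussian state in which $Q$ and $P$ are uncorrelated and
\[
\operatorname{Cov}(\Delta P)=s^2\alpha\,,\qquad\operatorname{Cov}(Q)=\frac{\Delta^T\alpha^{-1}\Delta}{4s^2}\,.
\]
Apply $e^{-iP\cdot R}=D_{\Delta P}$, measure $Q$, and call the outcome $W_0$.
Let $W=W_0+G$, where $G$ is an independent centered Gaussian vector with covariance $r^2\alpha$, and assume
\[
r\ge\ell:=s^{-1}\eta^{-N}\ge1\,.
\]
Denote by $\rho^{W_0}$ and $\rho^W$ the states of $XM$ given $W_0$ and given $W$.
They average to $\cN_{s^2\alpha}(\rho)$, and hence belong to $\cS(XM)$ almost surely.

In the Heisenberg picture the interaction acts as
\[
R\mapsto R+\Delta P\,,\qquad Q\mapsto Q+R+\tfrac12\Delta P\,,\qquad R-Q\mapsto\tfrac12\Delta P-Q\,.
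\]
After the measurement, the moments of $R-W_0$ and $R-W$ are therefore Gaussian moments that do not depend on $\rho$.
This gives
\begin{equation}\label{eq:mom1}
\E\,L_{\eps W_0}(\rho^{W_0})^2\le n\ell^2\,,\qquad\E\,\Lambda_{\eps W}(\rho^W)^6\le Cr^6\,.
\end{equation}
For finite $x$ we also have
\begin{equation}\label{eq:mom2}
\E|W_0-x/\eps|^2\le L^2+n\ell^2\,,\qquad\E|W-x/\eps|^2\le L^2+2nr^2\,.
\end{equation}
The conditional entropies of $\rho^W$ are integrable, by \eqref{eq:mom1}, Lemma \ref{lem:lin}(a) and the bound \eqref{eq:logbound} of Appendix \ref{app:entropy}.

\begin{prop}[Conditioning]\label{prop:cond}
\[
F_\eps(\cN_{s^2\alpha}(\rho))\le\E\,F_\eps(\rho^W)+C\eta+C\left(\frac{\eps L^2+\eps\ell^2+\ell}{r\,\eta^N}\right)^{1/2}.
\]
\end{prop}
\begin{proof}
We have $F_\eps(\cN_{s^2\alpha}(\rho))-\E F_\eps(\rho^W)=I(X;W|M)-\sum_ip_i\,I(Y_i;W|M)$.
Since $S(W|XM)\ge S(W|W_0XM)=S(G)$,
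\begin{equation}\label{eq:IX}
I(X;W|M)\le S(W|M)-S(G)\,.
\end{equation}

Let $\tilde Y_i$ be $Y_i$ in the classical case, and the outcome of a heterodyne measurement of $Y_i$ in the quantum case.
Let $c_i=(b_i(x)-B_i'x)/\eps$, or $c_i=0$ if $x=\infty$, and put $E_i=B_i'W_0+c_i-\tilde Y_i$.
By data processing,
\begin{equation}\label{eq:IY}
I(Y_i;W|M)\ge S(B_i'W|M)-S(B_i'W|\tilde Y_i)\ge S(B_i'W|M)-S(B_i'G+E_i)\,.
\end{equation}
Split $E_i$ as
\[
E_i=\left[B_i'W_0+c_i-b_i(\eps W_0)/\eps\right]+\left[b_i(\eps W_0)/\eps-\tilde Y_i\right].
\]
The norm of the first bracket is at most $C\eps|W_0-x/\eps|^2$ by Taylor's formula, or at most $C/\eps=C\eps L^2$ if $x=\infty$.
The second bracket has mean square at most $C\ell^2$, by Lemma \ref{lem:lin}(a) applied to $\rho^{W_0}$ and by \eqref{eq:mom1}.
With \eqref{eq:mom2}, we get $\E|E_i|\le C(\eps L^2+\eps\ell^2+\ell)$.

The covariance matrix of $B_i'G$ is at least $r^2\eta^{2N}I/C$.
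After a linear change of variables, Lemma \ref{lem:pert} of Appendix \ref{app:entropy} gives
\[
S(B_i'G+E_i)\le S(B_i'G)+C\left(\frac{\E|E_i|}{r\,\eta^N}\right)^{1/2}.
\]
Apart from these errors, \eqref{eq:IX} and \eqref{eq:IY} leave $S(W|M)-\sum_ip_i\,S(B_i'W|M)-F_{\bB(x)}(\alpha)$.
This is at most $C\eta$ by Lemma \ref{lem:cq} and \eqref{eq:near}.
\end{proof}

It remains to choose the parameters. Let
\[
\vartheta=\frac{1}{8(N+2)}\,,\qquad r_0=\eps^{-1/4}\,,\qquad T(\rho)=\eps^{-2}\,\E\dist(\eps V,\Omega)^2\,.
\]

\begin{prop}[Change of scale]\label{prop:step}
There is a constant $C_1$ with the following property.
For every $\rho\in\cS(XM)$, $x\in\Omega$ and $r\in[r_0,1/\eps]$, there are a random state $\rho'\in\cS(XM)$ and a random point $x'\in\Omega$ such that
\begin{gather}
F_\eps(\rho)-f(x)\le\E\left[F_\eps(\rho')-f(x')\right]+C_1(\eps r)^\vartheta\left(1+\frac{L_x(\rho)^2}{r^2}\right),\label{eq:step1}\\
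\E\,\Lambda_{x'}(\rho')^2\le C_1r^2\,(1+T(\rho))\,,\qquad\E\,T(\rho')\le T(\rho)+n\,.\label{eq:step2}
\end{gather}
If $\Omega=\R^n$, the same holds for $x=\infty$ and $r=1/\eps$.
\end{prop}
\begin{proof}
Take $\eta=(\eps r)^\vartheta$ and $s=r^{-1}\eta^{-2N-2}$.
Then $\eta^{-2N-2}\le\eps^{-1/4}\le r$, so $s\le1$, and $\ell=r\eta^{N+2}\le r$.
Since $\eps r\le\eta^{2N+4}$,
\[
\eps sL^2\le\eta^2\,\frac{L^2}{r^2}\,,\qquad\frac{\eps L^2+\eps\ell^2+\ell}{r\,\eta^N}\le2\eta^2\left(1+\frac{L^2}{r^2}\right).
\]
With $\rho'=\rho^W$, Propositions \ref{prop:noise} and \ref{prop:cond} give $F_\eps(\rho)\le\E F_\eps(\rho')+C\eta(1+L^2/r^2)$.

Let $x'$ be a measurably chosen point of $\Omega$ nearest to $\eps W$.
For finite $x$ we have $|x'-x|\le2|\eps W-x|$.
By Lemma \ref{lem:near}, $f$ is $\vartheta$-H\"older on $\Omega$, so \eqref{eq:mom2} gives $\E f(x')-f(x)\le C\eta(1+L^2/r^2)$.
For $x=\infty$ the same bound holds because $\eta=1$ and $f$ is bounded.
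This proves \eqref{eq:step1}.

The channel $\cN_{s^2\alpha}$ adds to $V$ an independent centered vector $Z$ with $\E|Z|^2\le n$.
Bounding $\dist(V+Z,\Omega/\eps)$ by the distance to a point of $\Omega/\eps$ nearest to $V$ gives the second inequality in \eqref{eq:step2}.
The triangle inequality, applied to the heterodyne outcome of $\rho'$, gives
\[
\eps^{-2}|x'-\eps W|^2\le2\,T(\rho')+2\left(L_{\eps W}(\rho')^2+m\right).
\]
Together with \eqref{eq:center} and \eqref{eq:mom1}, this proves the first inequality in \eqref{eq:step2}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Asymptotically quadratic Hamiltonians}

We begin with the lower bound.
Let $x$ be interior to $\Omega$, let $\alpha>0$, and let $t$ be large.
Let $\rho_\eps$ be the product of a pure state of $M$ and the Gaussian state with covariance $t\alpha$ centered at $x/\eps$.
Then $T(\rho_\eps)\to0$, so $\rho_\eps\in\cS_\eps(\Omega)$ for small $\eps$.
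Neither $\Lambda_x(\rho_\eps)$ nor $F^Q_{\bB(x)}(\rho_\eps)$ depends on $\eps$.
By Proposition \ref{prop:micro}, $\liminf_{\eps\to0}f_Q(\eps,\Omega)$ is at least the latter number, which tends to $F_{\bB(x)}(\alpha)$ as $t\to\infty$ \cite[Section VI]{DT}.
The supremum over $\alpha$ gives part 2.

For part 1, fix $q\ge2$ with $(1+n)q^{-\vartheta}\le\frac12$.
We claim that there is $C_2$ such that
\begin{equation}\label{eq:ind}
F_\eps(\rho)-f(x)\le(\eps r)^\vartheta\left[C_1\frac{L_x(\rho)^2}{r^2}+C_2\,(1+T(\rho))\right]
\end{equation}
for all $r\in[r_0,1/\eps]$, all $\rho\in\cS(XM)$ and all $x\in\Omega$.
We use induction on the integer $j$ with $q^jr_0\le r<q^{j+1}r_0$.
Let $(\rho',x')$ be given by Proposition \ref{prop:step}, and write $T=T(\rho)$.

If $j=0$, then \eqref{eq:DT}, Proposition \ref{prop:micro} and \eqref{eq:step2} give
\[
\E\left[F_\eps(\rho')-f(x')\right]\le C\eps^{1/2}\left(r^2(1+T)\right)^{7/8}\le C\eps^{1/16}(1+T)\,.
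\]
Since $\eps^{1/16}\le(\eps r)^\vartheta$, \eqref{eq:step1} implies \eqref{eq:ind} for $C_2$ large enough.

If $j\ge1$, apply \eqref{eq:ind} at the scale $r/q$ to $(\rho',x')$ and take the expectation.
By \eqref{eq:step2},
\[
\E\left[F_\eps(\rho')-f(x')\right]\le(\eps r)^\vartheta\left(C_1^2q^2+\frac{C_2}{2}\right)(1+T)\,.
\]
Together with \eqref{eq:step1}, this gives \eqref{eq:ind} provided that $C_2\ge2C_1+2C_1^2q^2$.
The claim is proved, with $C_2$ independent of $j$ and $\eps$.

Now let $\rho\in\cS_\eps(\Omega)$, so that $T\le n$, and put $\delta=\delta_x(\rho)\ge\eps$.
If $\delta\le1$, choose $r=\max\{L_x(\rho),r_0\}$.
Then $\eps r\le\delta^{3/4}$, and \eqref{eq:ind} gives \eqref{eq:main} with $\theta=3\vartheta/4$.

If $\delta>1$, we must show that $F_\eps(\rho)\le C$, since $f$ is bounded on $\Omega$.
In case (A), $\delta$ is bounded in terms of the diameter of $\Omega$, and we use \eqref{eq:ind} with $r=1/\eps$.
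In case (B), we apply Proposition \ref{prop:step} with $x=\infty$ and $r=1/\eps$, which costs $2C_1$.
We then apply \eqref{eq:ind} with $r=1/\eps$ to $(\rho',x')$ and use \eqref{eq:step2}.

\subsection{Subquadratic Hamiltonians}

Let $\Omega$ be compact.
We reduce to the previous case by cutting off each Hamiltonian.
We use two standard facts on the propagator of a subquadratic $h$ \cite{CR,Robert07,Robert10}.
\begin{itemize}
\item It preserves finite energy, with $L_0(U\psi)\le C(L_0(\psi)+1/\eps)$.
The uniformity in $\eps$ follows from the Calder\'on--Vaillancourt theorem and Gr\"onwall's lemma, because the symbol $\eps^{-1}\Delta\nabla h_t(\eps\,\cdot)$ of $i[H_t,R]$ has uniformly bounded derivatives of each positive order.
\item For every $j$, the vector $U|x/\eps\rangle$ is within $C_j\eps^j$ in norm of a vector determined by the trajectory from $x$ and by finitely many derivatives of $h$ along it. The constant $C_j$ is uniform for $x$ in a compact set.
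\end{itemize}
Let $\Omega'$ be the set of points within distance $1$ of $\Omega$.
Let $\tilde h$ be $h$ times a smooth compactly supported function that equals $1$ near all the trajectories from $\Omega'$.
Then $\tilde h$ is asymptotically quadratic and has the same flow as $h$ on $\Omega'$, so $f$ is unchanged on $\Omega$.

Put $\Pi=\int_{\Omega'/\eps}|z\rangle\langle z|\,d^nz/(2\pi)^m$, so that $0\le\Pi\le1$.
The second fact with $j=n+1$ gives $\|(U-\tilde U)\Pi\|\le C\eps$.
If $\psi$ purifies a state in $\cS_\eps(\Omega)$, then
\[
\|(1-\Pi)\psi\|^2\le\Pr(\eps V\notin\Omega')\le n\eps^2\,,\qquad L_0(\psi)\le C/\eps\,.
\]
Hence $\|U\psi-\tilde U\psi\|\le C\eps$, and both vectors have $L_0\le C/\eps$.
By Lemma \ref{lem:cont}, the cutoff changes $F_\eps$ on $\cS_\eps(\Omega)$ by at most $C\sqrt\eps\,\ln(1+C/\eps)\le C\eps^{1/4}$.
Since $\eps\le\min\{1,\delta_x(\rho)\}$ and $\theta\le1/4$, both parts of the theorem follow. \qed

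\begin{proof}[Proof of Corollary \ref{cor:main}]
Part 2 of the theorem bounds both limits from below by $f(x)$.
If $f(x)$ is finite, then $f$ is bounded on some ball $\Omega_{\delta_0}$.
For $\delta\le\delta_0$, every $\rho\in\cS_\eps(\Omega_\delta)$ belongs to $\cS_\eps(\Omega_{\delta_0})$ and has $\delta_x(\rho)^2\le2\delta^2+2n\eps^2$.
Part 1 on $\Omega_{\delta_0}$ gives the matching upper bound.
The finiteness criterion follows from the two parts and from the lower semicontinuity of $f$.
\end{proof}

\section{Applications}\label{sec:appl}

In this section the Hamiltonians are subquadratic.
We use the following linear constant, computed in \cite[Section VII B]{DT}.
For the three maps $(u_1,u_2)\mapsto u_1,\,u_2,\,u_1+u_2$ on $\R^d\times\R^d$, with $p_i\le1$ and $p_1+p_2+p_3=2$, it equals
\begin{equation}\label{eq:young}
\frac d2\sum_{i=1}^3\big((1-p_i)\ln(1-p_i)-p_i\ln p_i\big)\,.
\end{equation}

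\subsection{Entropic uncertainty relations}

Let $m=1$, and let $Y_1,Y_2,Y_3$ be the outcomes of measuring a quadrature after three different evolutions.
For instance, they can be the positions of an anharmonic oscillator at three times.
Let $\mathcal{P}=|\{b_1,b_2\}\{b_2,b_3\}\{b_3,b_1\}|$, where the braces are Poisson brackets.

\begin{prop}
Let $\Omega$ be a compact set on which $\mathcal{P}$ does not vanish.
For all $\eps\in(0,1]$, $\rho\in\cS_\eps(\Omega)$ and $x\in\Omega$,
\[
\sum_{i=1}^3S(Y_i|M)\ge\frac32\,S(X|M)+\frac12\ln\mathcal{P}(x)+\frac34\ln\frac43-C\,\delta_x(\rho)^\theta\,.
\]
\end{prop}
\begin{proof}
Take $p_i=2/3$ and write $db_3=c_1\,db_1+c_2\,db_2$ at $x$.
In the coordinates $u_j=c_j\,db_j$, \eqref{eq:young} gives
\[
f(x)=\frac12\ln\frac34-\ln|c_1c_2\{b_1,b_2\}|+\frac23\ln|c_1c_2|=\frac12\ln\frac34-\frac13\ln\mathcal{P}(x)\,.
\]
Now apply Theorem \ref{thm:main}.
\end{proof}
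Averaging the three inequalities that the theorem gives for pairs of observables would lose the term $\frac34\ln\frac43$.
By Corollary \ref{cor:main}, this term cannot be increased.

\subsection{Entropy Power Inequality for nonlinear couplers}

Let $X=X_1X_2$, with $k$ modes in each part, and let $Y$ consist of the first $k$ modes after the evolution $U$.
Fix $x$, and suppose that the differential $(A_1\ A_2)$ of the classical output at $x$ has invertible blocks.
Put $\lambda_j=|\det A_j|^{1/k}$.
The conditional Entropy Power Inequality of \cite{EPI} then holds locally, up to a factor arbitrarily close to one:

\begin{prop}
For every $\tau\in(0,1)$ there is $\delta>0$ with the following property.
If $\eps\le\delta$, $\Omega_\delta$ is the closed ball of radius $\delta$ around $x$, and $\rho\in\cS_\eps(\Omega_\delta)$ satisfies $I(X_1;X_2|M)=0$, then
\[
e^{S(Y|M)/k}\ge(1-\tau)\left(\lambda_1\,e^{S(X_1|M)/k}+\lambda_2\,e^{S(X_2|M)/k}\right).
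\]
\end{prop}
\begin{proof}
Give $X_1$, $X_2$, $Y$ the weights $1-st$, $1-s(1-t)$, $s$, with $t\in[0,1]$ and $s>0$ small.
Let $h_2$ be the binary entropy.
From \eqref{eq:young} and a change of variables, uniformly in $t$,
\[
f(x)=-sk\left(h_2(t)+t\ln\lambda_1+(1-t)\ln\lambda_2\right)+O(s^2)\,.
\]
Put $e_j=S(X_j|M)/k+\ln\lambda_j$.
Since $S(X|M)=S(X_1|M)+S(X_2|M)$, Theorem \ref{thm:main} gives
\[
S(Y|M)/k\ge t\,e_1+(1-t)\,e_2+h_2(t)-O(s)-o(1)\,,
\]
where $o(1)\to0$ as $\delta\to0$ for fixed $s$ and $t$, uniformly in $\eps\le\delta$ and in $\rho$.
The maximum over $t$ of the first three terms is $\ln(e^{e_1}+e^{e_2})$.
It is approached on a finite grid uniformly in $e_1,e_2$: round $t$ in the direction that increases the linear part.
Choose first the grid, then $s$, and finally $\delta$.
\end{proof}

\subsection{Entanglement production}

For quadratic Hamiltonians, \eqref{eq:DT} controls the growth of entanglement \cite{DT,DH}.
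Let $X=X_1X_2$, let $X_1'$ be the subsystem $X_1$ after an anharmonic evolution $U$, and let $J_{11}(x)$ be the upper left block of $d\kappa(x)$.

\begin{prop}
Let $\Omega$ be a compact set on which $\det J_{11}$ does not vanish.
For all $\eps\in(0,1]$, $\rho\in\cS_\eps(\Omega)$ and $x\in\Omega$,
\[
S(X_1'|M)\ge S(X_1|X_2M)+\ln|\det J_{11}(x)|-C\,\delta_x(\rho)^\theta\,.
\]
In particular, every pure product state in $\cS_\eps(\Omega)$ acquires entanglement entropy at least $\ln|\det J_{11}(x)|-C\,\delta_x(\rho)^\theta$.
\end{prop}
\begin{proof}
Take $Y_1=X_1'$, $Y_2=X_2$ and $p_1=p_2=1$.
The two linearized maps together form a square matrix with determinant $\det J_{11}(x)$.
Fischer's determinant inequality, which is sharp, gives $f(x)=-\ln|\det J_{11}(x)|$.
Now apply Theorem \ref{thm:main}.
\end{proof}
The constant $C$ depends on the duration of the evolution, so this bound concerns each fixed time and not the limit of long times.

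\appendix

\section{Proof of Lemma \ref{lem:egorov}}\label{app:egorov}

In the interaction picture, the quadratic part of $h$ disappears and $v_t$ is composed with a linear symplectic map.
We may therefore assume $h_t=v_t$ and $J_\infty=I$.
For fixed $\eps$, the operator $H_t$ is then bounded, also in the norm $L_0$, so the propagator $U_t$ and its inverse preserve finite energy.

By the Weyl relations, $U_t^\dag(R+\eps^{-1}a_{\eps,t}(\eps R))U_t$ is constant in $t$ if
\begin{equation}\label{eq:moyal}
\partial_t\hat a_{\eps,t}=\mathcal{L}_\eps\hat a_{\eps,t}-\widehat{\Delta\nabla v_t}\,,\qquad
(\mathcal{L}_\eps g)(\xi)=-\int\frac{2}{\eps^2}\sin\left(\frac{\eps^2}{2}\,\xi^T\Delta\xi'\right)\hat v_t(\xi-\xi')\,g(\xi')\,d\xi'\,.
\end{equation}
We take the solution with $a_{\eps,0}=0$.
It exists in the space with norm $\|g\|_\nu=\|\langle\xi\rangle^\nu g\|_2$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\nu=m+3$, because $\mathcal{L}_\eps$ is bounded there.
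At $\eps=0$, \eqref{eq:moyal} becomes the transport equation solved by $a_{0,t}=\kappa_t^{-1}-\mathrm{id}$, where $\kappa_t$ is the flow up to time $t$.
This family is bounded in the Schwartz space, since the vector field is Schwartz.

As $v_t$ is real, $\mathcal{L}_\eps$ is skew-adjoint on $L^2$.
Its kernel is bounded by $|\xi-\xi'|\,|\xi'|\,|\hat v_t(\xi-\xi')|$, and
\[
|\langle\xi\rangle^\nu-\langle\xi'\rangle^\nu|\le C\langle\xi-\xi'\rangle^\nu\langle\xi'\rangle^{\nu-1}\,.
\]
Young's inequality gives $\|[\langle\xi\rangle^\nu,\mathcal{L}_\eps]g\|_2\le C\|g\|_\nu$.
Hence $\operatorname{Re}\langle g,\mathcal{L}_\eps g\rangle_\nu\le C\|g\|_\nu^2$, with $C$ independent of $\eps$.
From $|\sin u-u|\le|u|^3/6$ we get $\|(\mathcal{L}_\eps-\mathcal{L}_0)\hat a_{0,t}\|_\nu\le C\eps^4$.
Gr\"onwall's lemma yields $\|\hat a_{\eps,1}-\hat a_{0,1}\|_\nu\le C\eps^4$, and the Cauchy--Schwarz inequality concludes. \qed

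\section{Three entropy estimates}\label{app:entropy}

The first estimate is an instance of the Alicki--Fannes--Winter method under an energy constraint \cite{Winter,Shirokov}.

\begin{lem}\label{lem:cont}
Let $B$ be admissible, and let $\Sigma$ denote the entropy $S(Y|M)$ at the output of $\Phi_B$.
Let $\psi,\phi$ be unit vectors with marginals in $\cS(XM)$ and with $L_x(\psi),L_x(\phi)\le L$ for some $x\in\R^n$.
Then, with $C$ depending only on $B$,
\[
|\Sigma(\psi)-\Sigma(\phi)|\le C\,\|\psi-\phi\|^{1/2}\ln(1+L)\,.
\]
\end{lem}
\begin{proof}
First, every $\rho\in\cS(XM)$ satisfies
\begin{equation}\label{eq:logbound}
|\Sigma(\rho)|\le C\ln(1+L_x(\rho))\,.
\end{equation}
Indeed, unconditioned entropies are bounded above by those of Gaussians with the same covariance.
In the quantum case $|S(Y|M)|\le S(Y)$.
In the classical case, $Y$ is the position of a subsystem $\tilde X$ with momentum $P$, and $S(Y)\ge S(Y|M)\ge S(\tilde X|M)-S(P|M)\ge-S(\tilde X)-S(P)$ by \cite{FL}.

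Second, for a mixture of two states with weights $t$ and $1-t$, the value of $\Sigma$ exceeds its average by a number in $[0,h_2(t)]$.
This is because the excess is the conditional mutual information between $Y$ and the label given $M$.

Let $\gamma=\|\psi-\phi\|\in(0,2]$ and $u_\pm=\frac12\left(\sqrt\gamma\,(\psi+\phi)\pm(\psi-\phi)/\sqrt\gamma\right)$.
Then
\[
|\psi\rangle\langle\psi|+|u_-\rangle\langle u_-|=|\phi\rangle\langle\phi|+|u_+\rangle\langle u_+|\,,\qquad w:=\|u_\pm\|^2\le9\gamma/4\,.
\]
We may assume $w>0$.
The vectors $u_\pm/\sqrt w$ have $L_x\le5L/w$.
Their marginals on $M$ have finite entropy, being dominated by a multiple of $\psi_M+\phi_M$.
Applying the two facts to the two sides of the identity gives
\[
|\Sigma(\psi)-\Sigma(\phi)|\le Cw\ln\left(1+\frac{5L}{w}\right)+(1+w)\,h_2\left(\frac{w}{1+w}\right)\le C\sqrt\gamma\,\ln(1+L)\,.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:leak}
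Let $g$ be a standard Gaussian vector in $\R^n$.
Let $E$ be a quantum or classical-quantum system with state $\sigma(g)$ given $g$.
Suppose that $\|\sigma(g)-\sigma(g')\|_1\le\gamma\,|g-g'|^{1/2}(1+|g|+|g'|)$ whenever $g$ and $g'$ share their first $d$ coordinates.
Then $I(g;E|g_1,\ldots,g_d)\le C\gamma$, with $C$ depending only on $n$.
\end{lem}
\begin{proof}
A uniform bit encoded in states $\sigma_0,\sigma_1$ has mutual information at most $\frac{\ln2}{2}\|\sigma_0-\sigma_1\|_1$ with the system \cite[Theorem 9]{Audenaert}.
The bound does not depend on the dimension.
It extends to our systems because the relative entropy converges along increasing subalgebras \cite[Chapter 5]{OP}.

By the chain rule and independence, it suffices to bound $I(g_a;E|g_{\ne a})$ for $a>d$.
Write $g_a=\varphi(u)$, where $\varphi$ is the Gaussian quantile function and $u$ is uniform in $(0,1)$ with binary digits $u_1,u_2,\ldots$.
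Let $g^{(j)}$ be obtained from $g$ by flipping $u_j$.
The same convergence property, the chain rule and the convexity of the trace norm give
\[
I(g_a;E|g_{\ne a})=\sum_{j\ge1}I(u_j;E|u_{<j},g_{\ne a})\le\sum_{j\ge1}\E\|\sigma(g)-\sigma(g^{(j)})\|_1\,.
\]
The vector $g^{(j)}$ is again standard Gaussian, and
\[
\E|g-g^{(j)}|\le2\int_0^{1-2^{-j}}\left(\varphi(u+2^{-j})-\varphi(u)\right)du=4\int_{1-2^{-j}}^1\varphi(u)\,du\le4\cdot2^{-j/2}\,.
\]
By the Cauchy--Schwarz inequality, the $j$-th term of the series is at most $C\gamma\,2^{-j/4}$.
\end{proof}

\begin{lem}\label{lem:pert}
Let $g$ be a standard Gaussian vector in $\R^d$, and let $E$ be any integrable random vector, possibly dependent on $g$.
Then $S(g+E)\le S(g)+2d\sqrt{\E|E|}$.
\end{lem}
\begin{proof}
By subadditivity we may take $d=1$.
For $\lambda>0$, let $\varphi$ be the Huber function, equal to $u^2/2$ for $|u|\le\lambda$ and to $\lambda|u|-\lambda^2/2$ otherwise.
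It is $\lambda$-Lipschitz, it is bounded by $u^2/2$, and $\int e^{-\varphi}\,du/\sqrt{2\pi}\le1+1/\lambda$.
The Gibbs inequality gives
\[
S(g+E)\le\E\,\varphi(g+E)+\frac1\lambda\le\frac12+\lambda\,\E|E|+\frac1\lambda\,.
\]
Since $S(g)=1/2$, minimizing over $\lambda$ concludes.
\end{proof}

\end{document}
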